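\documentclass[11pt,a4paper]{article}
\usepackage[margin=28mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\op}{\mathrm{op}}

\title{The Adaptation Boundary for Density Confidence Sets\\
under Non-Interactive User-Level Local Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $L^2$-confidence set for a density that is honest over a class of regularity $r$ can attain the minimax rate of a higher regularity $s$ when $s\le2r$. Khan and Randrianarisoa showed that this range shrinks to $s\le4r/3$ under non-interactive local differential privacy with one observation per individual. We let each of $n$ individuals hold $T$ independent observations, protected together by one $\alpha$-private report. We assume non-interactive channels without shared randomness, bounded $\alpha$, and $T\ge2$ at most polynomial in $nα^2$. For bounded densities in Besov balls and every pair $r\le s$, we determine the smallest diameter of an honest set up to logarithmic factors. This gives the exact range of adaptation, logarithmic losses being allowed, and has three consequences. First, a second observation leaves the estimation rate unchanged but moves the boundary to $\max\{4r/3,\,3r/(r+2)\}$, where regularities are divided by the dimension. Second, for $T\asymp(n\alpha^2)^\tau$ the boundary \emph{exceeds} the non-private value $2r$ exactly when $\tau>\max\{2r,1/2\}$, and it tends to infinity with $\tau$. Third, for some small $r$ the optimal diameter is polynomially larger than both the estimation rate and the rate for testing uniformity, so these two rates do not determine the boundary.
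\end{abstract}

\section{Introduction}

Under local differential privacy (LDP), data are randomised by their owners before anyone else sees them \citep{Warner,KLNRS,DJW}. Most of the statistical theory gives each owner one observation. In many applications a person contributes a whole record, such as the words typed on a device, and it is the record that has to be protected. This is \emph{user-level} privacy. We ask what it costs to quantify uncertainty about a density of unknown smoothness under this constraint, and how the cost depends on the length of the record.

A confidence set is \emph{honest} over a model if its coverage is guaranteed at every density of the model \citep{Li}. It \emph{adapts} to a submodel if its diameter there is of the order of the minimax estimation rate of that submodel. The two requirements conflict, because a set can be small only if the data exclude the rough densities near the truth. Without privacy, an $L^2$-confidence set that is honest for regularity $r$ can adapt to regularity $s$ precisely when $s\le2r$ \citep{RvdV,CaiLow,BullNickl}. Grouping the observations by individual has no effect on this statement.

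With privacy, grouping matters. Let $n$ individuals hold $T$ observations each, let $\alpha$ be the privacy level, and put $N=n\alpha^2$. For $T=1$ the minimax rate at regularity $s$ is $N^{-s/(2s+2)}$ \citep{DJW,Butucea}. User-level estimation was studied by \citet{ALS} for discrete distributions and by \citet{KBY} for densities. The latter found that, up to logarithms, $N$ is replaced by $NT$ until the rate reaches $N^{-s}$, where it stalls. For testing a simple null, the case $T=1$ was treated by \citet{ACFT}, \citet{ACT} and \citet{LLL}. \citet{CGS} gave user-level uniformity tests in which $N$ is again replaced by $NT$. \citet{Vuursteen} obtained the uniformity testing rate when $T$ is very large compared with both $n$ and the alphabet size, by comparison with a Gaussian model. That rate has an elbow, found earlier under communication constraints by \citet{SVZ}, beyond which individuals should compute quadratic statistics themselves.

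\paragraph{Uncertainty quantification under privacy.}
Our starting point is the work of \citet{KR}, who initiated the study of honest adaptive nonparametric confidence sets under privacy. For $T=1$ and non-interactive channels, they proved that the boundary moves from $2r$ to $4r/3$. As in the non-private theory, their boundary is the value of $s$ at which the estimation rate meets the rate for testing the uniform density against rough alternatives. Their result suggests that local privacy narrows the range of adaptation, and that this comparison of two rates tells us by how much. We show that, at the user level, both conclusions can fail.

For non-interactive channels without shared randomness, bounded $\alpha$, and $T\ge2$ at most polynomial in $N$, we obtain the following.
\begin{enumerate}
\item \textit{Optimal diameter.} We find the smallest diameter of an honest set for all $r\le s$, up to logarithmic factors (Theorem~\ref{thm:main}). One set, using one bit per individual, attains it for all $s$ simultaneously. When $T$ is a power of $N$, the adaptation boundary is explicit (Theorem~\ref{thm:boundary}).
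\item \textit{From $4r/3$ to beyond $2r$.} If the regularity is less than a quarter of the dimension, the boundary already jumps between $T=1$ and $T=2$. For every $r$, it passes $2r$ once $T$ is a large enough power of $N$, and it grows without bound with that power. Thus, at a fixed privacy level, honest adaptation can be possible over ranges where it is impossible without privacy.
\item \textit{A lower bound beyond the uniform null.} For some parameters, the optimal diameter exceeds both the estimation rate and the uniformity testing rate by a power of $N$. To prove this we adapt the smooth density, as well as the rough one, to the channels, through a fixed-point argument.
\end{enumerate}

The second point concerns adaptation to the private minimax rate. Privacy cannot make an optimal set smaller. With long records, however, it damages estimation much more than the assessment of the estimation error, because an individual can summarise the roughness of a whole record in a single number.

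\section{Model and assumptions}\label{sec:model}

\paragraph{Locally private observations.}
Individual $i\le n$ holds $X_i=(X_{i1},\ldots,X_{iT})$. All $nT$ observations are independent, with density $f$ on $\mathcal X=[0,1]^d$. The statistician sees independent reports $Z_i\sim Q_i(\cdot\mid X_i)$. The channels $Q_i$ are fixed in advance, may differ between individuals, have countably generated output $\sigma$-fields, and satisfy
\[
Q_i(A\mid x)\le e^\alpha Q_i(A\mid x')\qquad\text{for all measurable $A$ and all }x,x'\in\mathcal X^T .
\]
There is no interaction and no shared randomness. For $T=d=1$ this is the model of \citet{KR}. We write $P_f$ for the law of the reports.

\paragraph{Besov classes.}
Fix $S>0$. Take the tensor-product basis built from the wavelets of \citet{CDV}, with regularity larger than $Sd$. List it by increasing resolution, and cut the list into a block of $2^{j_0}$ scaling functions followed by blocks $(\psi_{jb})_b$ of $2^j$ wavelets, $j\ge j_0$. For $d=1$ the blocks are the usual levels. We use only the following properties.
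\begin{enumerate}
\item[(W1)] The basis is orthonormal, and the span of the scaling functions contains the constants.
\item[(W2)] In every block of size $k$, $\|\sum_b|\psi_b|\|_\infty\le C_\psi\sqrt k$.
\item[(W3)] In a wavelet block of size $k$, each support has measure at most $C_\psi/k$, and at least $k/C_\psi$ of the supports are pairwise disjoint.
\end{enumerate}
Let $\beta_j(f)=(\langle f,\psi_{jb}\rangle)_b$, and let $E_j(f)=|\beta_j(f)|^2$ be the energy of block $j$. For fixed $R\ge1$ and $U>1$, the class $\Sigma(t)$ consists of the densities $f\le U$ whose scaling coefficients have Euclidean norm at most $R$ and which satisfy
\[
E_j(f)\le R^22^{-2jt}\qquad\text{for all }j\ge j_0 .
\]
This is a ball of $B^{td}_{2,\infty}$, so \emph{all our regularities are divided by the dimension}. For example, one derivative in dimension five corresponds to $t=1/5$.

\paragraph{Benchmark rates.}
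Put $N=n\alpha^2$ and $L=\log N$. The estimation rate is
\[
\delta_n(s)=(NT)^{-s/(2s+2)}\vee N^{-s}.
\]
For a block of size $k$ and energy $u$, the accuracy with which that energy can be bounded from above will turn out to be
\begin{equation}\label{eq:e}
e(k,u)=\frac kT\min\Bigl\{\frac{\sqrt k}{N},\ \frac{(1+Tu)^{1/4}}{N^{3/4}},\ \frac1{\sqrt N\,(T\wedge\sqrt k)}\Bigr\}.
\end{equation}
The first term is the rate attained by \citet{CGS}. The first and third, for very large $T$, make up the rate of \citet{Vuursteen}. Write $\bar s=s\wedge\frac14$. Balancing each term against $k^{-2r}$, at $u=k^{-2\bar s}$, gives
\begin{align*}
k_1&=(NT)^{2/(4r+3)},\\
k_2&=(N^3T^4)^{1/(8r+4)}\wedge(NT)^{3/(8r+4-2\bar s)},\\
k_3&=(NT^2)^{1/(4r+1)}\wedge(NT^4)^{1/(4r+2)}.
\end{align*}
Our second benchmark is
\[
\rho_n(r,s)=(k_1\vee k_2\vee k_3)^{-r}.
\]
By Lemma~\ref{lem:rates}, $\rho_n(r,s)^2\asymp\sup_{k\ge1}\{k^{-2r}\wedge e(k,k^{-2s})\}$. Unlike its counterparts for $T=1$ or without privacy, this rate can depend on $s$.

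\paragraph{Honest and adaptive confidence sets.}
A set $C_n=C_n(Z_1,\ldots,Z_n)$ is honest over $\mathcal F$ if $P_f(f\in C_n)\ge1-\gamma$ for all $f\in\mathcal F$. We denote its $L^2$-diameter by $|C_n|_2$, and take the events involving $C_n$ to be measurable. It adapts to $s$ if, for some constant $C$,
\[
\sup_{f\in\Sigma(s)}P_f\{|C_n|_2>L^C\delta_n(s)\}\to0 .
\]

\paragraph{Standing assumptions.}
The quantities $d,R,U,S,\bar\alpha,\bar\tau$ and $\gamma\in(0,1)$ are fixed, and $0<r\le s<S$. Both $\alpha$ and $T$ may vary with $n$, subject to
\[
0<\alpha\le\bar\alpha,\qquad N\to\infty,\qquad 2\le T\le N^{\bar\tau}.
\]
Constants may depend on the fixed quantities, the regularities and the basis. They never depend on $n$, $\alpha$, $T$ or the channels.

\section{The adaptation boundary}\label{sec:boundary}

The optimal diameter is the larger of the two benchmarks.

\begin{thm}\label{thm:main}
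Grant the standing assumptions, and put $v_n(s)=\delta_n(s)\vee\rho_n(r,s)$.
\begin{enumerate}
\item There are one-bit channels and a confidence set $C_n$, honest over $\Sigma(r)$ for every $n$, such that for every $s\in[r,S)$ and some constant $C$,
\[
\sup_{f\in\Sigma(s)}P_f\{|C_n|_2>L^Cv_n(s)\}\to0 .
\]
\item For every $s\in[r,S)$ and $\varepsilon>0$ there is $c>0$ such that, for all channels and all confidence sets that are honest over $\Sigma(r)$,
\[
\liminf_{n\to\infty}\ \sup_{f\in\Sigma(s)}P_f\{|C_n|_2\ge c\,v_n(s)\}\ge1-2\gamma-\varepsilon .
\]
\end{enumerate}
\end{thm}

To describe the boundary, let $s^\circ$ be the unique positive solution of $s(4r+2-\bar s)=3r(s+1)$. For $\tau\ge0$, put
\[
\kappa=\frac{2\tau+1}{4r+1}\wedge\frac{4\tau+1}{4r+2},\qquad
s^\star(r,\tau)=\max\Bigl\{\frac{4r}3,\ \ \frac{r(4\tau+3)}{r+2\tau+2}\wedge s^\circ,\ \ \frac{2r\kappa}{1+\tau-2r\kappa},\ \ r\kappa\Bigr\}.
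\]

\begin{thm}\label{thm:boundary}
Grant the standing assumptions, and let $\gamma<1/2$, $T\asymp N^\tau$ and $\mathcal R\subset[r,S)$. There are channels and a confidence set that is honest over $\Sigma(r)$ and adapts to every $s\in\mathcal R$ if and only if $\mathcal R\subset[r,s^\star(r,\tau)]$. Moreover:
\begin{enumerate}
\item $s^\star(r,0)=\max\{4r/3,\ 3r/(r+2)\}$, which exceeds $4r/3$ exactly when $r<1/4$.
\item $s^\star(r,\tau)>2r$ if and only if $\tau>2r\vee\frac12$, and $s^\star(r,\tau)\to\infty$ as $\tau\to\infty$.
\item For $r\ge1/2$,
\[
s^\star(r,\tau)=\begin{cases}
4r/3,&0\le\tau\le r-\frac14,\\
2r(2\tau+1)/(\tau+2r+1),&r-\frac14\le\tau\le6r+1,\\
r(2\tau+1)/(4r+1),&\tau\ge6r+1 .
\end{cases}
\]
\end{enumerate}
\end{thm}

Appendix~\ref{app:rates} deduces this from Theorem~\ref{thm:main}. The first case includes $T=2$. Doubling the number of individuals only changes constants. Doubling the number of observations per individual, from one to two, changes the boundary as soon as $r<1/4$.

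The term $s^\circ$ is not explained by goodness-of-fit testing at the uniform density. Take $r=1/20$, $\tau=1/5$ and $s=1/13$. Then
\[
\rho_n(r,s)\asymp N^{-39/920},\qquad\delta_n(s)\asymp N^{-3/70}.
\]
By Theorem~\ref{thm:oracle} below and Lemma~\ref{lem:rates}, our set has diameter at most $L^C\rho_n(r,1/4)\asymp L^CN^{-19/440}$ whenever it contains the uniform density. The test that rejects when $1\notin C_n$ is therefore consistent against $\Sigma(r)$ at that separation. Since
\[
\frac{39}{920}<\frac3{70}<\frac{19}{440},
\]
uniformity can be tested faster than $\Sigma(s)$ can be estimated, and yet no honest set adapts to $s$. The gaps between these exponents are small, but they are polynomial. The boundary in this example is the irrational number $s^\circ=(41-\sqrt{1441})/40$.

\section{Smoothness testing}\label{sec:testing}

Let $H_1(\rho)=\{f\in\Sigma(r):\dist_2(f,\Sigma(s))\ge\rho\}$. The main part of the lower bound is the construction of a smooth and a rough density, both random, that the reports cannot tell apart.

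\begin{prop}\label{prop:pair}
Grant the standing assumptions, and let $\varepsilon>0$. There is $c>0$ such that, for large $N$ and any channels, some random pair of densities $(f_0,f_1)$ has the following properties.
\begin{enumerate}
\item With probability at least $1-\varepsilon$, one has $f_0\in\Sigma(s)$, $f_1\in\Sigma(r)$ and $\|f_1-f_0\|_2\ge c\rho_n(r,s)$, and also $f_1\in H_1(c\rho_n(r,s))$ if $s>r$.
\item $\E\bigl\|P_{f_0}-\E(P_{f_1}\mid f_0)\bigr\|_{\TV}\le\varepsilon$.
\end{enumerate}
\end{prop}

The proof is in Appendix~\ref{app:lower}. For $T=1$, the law of a report is linear in $f$, and it suffices to perturb the uniform density along directions that the channels transmit poorly \citep{ACT,LLL,KR}. For $T\ge2$ this choice can itself be detected. Leaving out the well-transmitted directions makes the covariance of the perturbation anisotropic, and pairs of observations are sensitive to that covariance. This limits how many directions can be left out, and produces the factor $N^{-3/4}$ in \eqref{eq:e}.

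When $Tk^{-2s}>1$, the smooth class has room for a better construction. We give $f_0$ a random component in the well-transmitted directions, and inflate that component slightly in $f_1$. The inflation is too small to be noticed, but it restores the isotropy of the covariance increment. This produces the factor $(1+Tu)^{1/4}$. The well-transmitted directions now depend on the prior, so the prior is defined as a fixed point.

To pass to confidence sets, let $C_n$ be honest over $\Sigma(r)$, and consider the event $A=\{f_0\in C_n,\ |C_n|_2<c\rho_n(r,s)\}$. When the first property holds, $A$ forces $f_1\notin C_n$. Hence $\E P_{f_1}(A)\le\gamma+\varepsilon$, and the second property gives $\E P_{f_0}(A)\le\gamma+2\varepsilon$. Using coverage at $f_0$, we conclude that
\begin{equation}\label{eq:reduction}
\sup_{f\in\Sigma(s)}P_f\{|C_n|_2\ge c\rho_n(r,s)\}\ge1-2\gamma-3\varepsilon .
\end{equation}
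Lemma~\ref{lem:fano} gives the corresponding bound for $\delta_n(s)$. Together they prove the second statement of Theorem~\ref{thm:main}.

\section{The construction}\label{sec:construction}

We estimate several linear and quadratic functionals of $f$, and keep the densities that are compatible with all the estimates. The basic tool is Lemma~\ref{lem:mean}. If a statistic of a record stays within $w$ of its mean with very high probability, then $m$ individuals can estimate that mean non-interactively with error $w/(\alpha\sqrt m)$, up to logarithms. We call this estimation \emph{at width $w$}.

The gain at $T=2$ is easiest to see for a distribution on $\mathbb F_2^j$, with Walsh characters $\chi_a(b)=(-1)^{a\cdot b}$. For any set $\mathcal D$ of $B$ characters,
\[
\1\{x=y\}=\frac1B\sum_{a\in\mathcal D}\chi_a(x)\chi_a(y)-\frac{\1\{x\ne y\}}B\sum_{a\in\mathcal D}\chi_a(x)\chi_a(y).
\]
The first kernel has rank $B$. Its mean can be estimated from single observations, with error about $\sqrt B/N$ near the uniform distribution. For a well-chosen $\mathcal D$ the second kernel is uniformly of order $B^{-1/2}$, up to a logarithm, so individuals holding a pair can estimate its mean with error about $(BN)^{-1/2}$. The choice $B=\sqrt N$ gives the collision probability to within $N^{-3/4}$. Small-bias sets, and the resulting low-rank approximations of the identity matrix, are classical \citep{NaorNaor,Alon}.

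We now give the actual procedure. Consider a block $(\psi_b)$ of size $k=2^j\le N\vee(NT)^{1/(2r)}$, indexed by $b\in\mathbb F_2^j$. As in \citet{ACFT} and \citet{CGS}, we use a Hadamard rotation. The functions $\widetilde\psi_a=k^{-1/2}\sum_b\chi_a(b)\psi_b$ are orthonormal, and they are bounded by $C_\psi$. Write $\vartheta_a(h)=\langle h,\widetilde\psi_a\rangle$. For each power of two $B\le k$, fix a set $\mathcal D_B\subset\mathbb F_2^j$ of size $B$ such that
\begin{equation}\label{eq:bias}
\max_{b\ne0}\Bigl|\sum_{a\in\mathcal D_B}\chi_a(b)\Bigr|\le2\sqrt{B\log(2k)} .
\end{equation}
Such a set exists, by Hoeffding's inequality for sampling without replacement and a union bound. Put
\[
G_B(h)=\sum_{a\in\mathcal D_B}\vartheta_a(h)^2,\qquad
(A_B)_{bb'}=\frac{\1\{b\ne b'\}}B\sum_{a\in\mathcal D_B}\chi_a(b+b').
\]
Then $A_B=(k/B)\Pi_B-I$, where $\Pi_B$ is the orthogonal projection onto the chosen characters. In particular,
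\[
\beta_j(h)^\top A_B\,\beta_j(h)=\frac kB\,G_B(h)-E_j(h).
\]
Finally, let $\widetilde\beta$ and $\widetilde\beta'$ be the empirical versions of $\beta_j(f)$ that an individual computes from two disjoint sets of $\lfloor T/2\rfloor$ of their own observations.

Each of the following tasks is given its own group of $\lfloor n/L^3\rfloor$ individuals. There are $O(L^2)$ tasks in all, so this is possible for large $N$.
\begin{enumerate}
\item[(a)] One task for each power of two $B\le k\wedge(N/L^7)$. Its group is cut into $2B$ subgroups of equal size. For each $a\in\mathcal D_B$, two subgroups estimate the mean of $T^{-1}\sum_t\widetilde\psi_a(X_{it})$ at width $L/\sqrt T$, giving $\widehat\vartheta_a$ and $\widehat\vartheta'_a$. Put $\widehat G_B=\sum_{a\in\mathcal D_B}\widehat\vartheta_a\widehat\vartheta'_a$.
\item[(b)] One task for each such $B$ with $T\le B<k$. It estimates the mean of $\widetilde\beta^\top A_B\widetilde\beta'$ at width $L^3k/(T\sqrt B)$, giving $\widehat V_B$.
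\item[(c)] One task for each $w\in2^{\mathbb Z}\cap[w_j(0),2w_j(R^2)]$, where
\[
w_j(u)=L^5\bigl(\sqrt{u/T}+\sqrt k/T+k/T^2\bigr).
\]
It estimates the mean of $\langle\widetilde\beta,\widetilde\beta'\rangle$ at width $w$, giving $\widehat W_w$.
\end{enumerate}
For the scaling block we run only (a), with $B=k$. Put $\ell=L^9$ and $\nu_B^2=B/(NT)$. The confidence set $C_n$ consists of all $h\in\Sigma(r)$ such that, in every task,
\begin{align}
\max_{a\in\mathcal D_B}|\widehat\vartheta_a-\vartheta_a(h)|&\le\ell\nu_B,\label{eq:c0}\\
|\widehat G_B-G_B(h)|&\le\ell\bigl\{\nu_B\sqrt{G_B(h)}+\sqrt B\,\nu_B^2\bigr\},\label{eq:c1}\\
|\widehat V_B-(k/B)G_B(h)+E_j(h)|&\le\ell k/(T\sqrt{BN}),\label{eq:c2}\\
|\widehat W_w-E_j(h)|&\le\ell w/\sqrt N\qquad\text{whenever }w\ge w_j(E_j(h)).\label{eq:c3}
\end{align}
If $N$ is below a sufficiently large constant, we set $C_n=\Sigma(r)$ instead.

\begin{thm}\label{thm:oracle}
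Under the standing assumptions, $C_n$ is honest over $\Sigma(r)$ for every $n$, and $\inf_{f\in\Sigma(r)}P_f(f\in C_n)\to1$. For large $N$, every $h\in C_n$ and every $J\ge j_0$ with $2^J\le N/L^7$,
\[
|C_n|_2^2\le L^C\Bigl[\frac{4^J}{NT}+\sum_{j\ge J}E_j(h)+\sup_{j\ge j_0}\bigl\{2^{-2jr}\wedge e(2^j,E_j(h))\bigr\}\Bigr].
\]
Also, for large $N$, $|C_n\cap\Sigma(t)|_2\le L^C\delta_n(t)$ for each $t\in[r,S)$.
\end{thm}

The proof is in Appendix~\ref{app:upper}. The diameter bounds hold for every realisation of the reports. Let $f\in\Sigma(s)$. On the event $f\in C_n$, take $h=f$ and $2^J\asymp(NT)^{1/(2s+2)}\wedge(N/L^7)$. The first two terms are at most $L^C\delta_n(s)^2$, and the third is $O(\rho_n(r,s)^2)$ by Lemma~\ref{lem:rates}. This proves the first statement of Theorem~\ref{thm:main}.

\section{Beyond the boundary: adaptation under separation}

As in \citet{BullNickl} and \citet{KR}, adaptation can be recovered by giving up coverage near the smooth class. Beyond the boundary, the next theorem identifies the width of the region to be removed as $\rho_n(r,s)$, up to logarithmic factors.

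\begin{thm}\label{thm:separation}
Grant the standing assumptions, and let $r<s$.
\begin{enumerate}
\item If $\rho\ge L^Cv_n(s)$ for a sufficiently large $C$, some confidence set is honest over $\Sigma(s)\cup H_1(\rho)$ and adapts to both $r$ and $s$.
\item If $\rho=o(\rho_n(r,s))$, then for every $\varepsilon>0$ there is $c>0$ such that every set that is honest over $\Sigma(s)\cup H_1(\rho)$ satisfies \eqref{eq:reduction} for large $N$.
\end{enumerate}
\end{thm}

\begin{proof}
For large $N$, use $C_n\cap\Sigma(s)$ if this set is non-empty, and $C_n$ otherwise. For small $N$, use $\Sigma(r)$. Suppose that $N$ is large and $f\in C_n$. If $f\in\Sigma(s)$, it is covered by $C_n\cap\Sigma(s)$. If $f\in H_1(\rho)$, then $C_n$ contains no $h\in\Sigma(s)$, since Theorem~\ref{thm:oracle} applied to such an $h$ would give $\|f-h\|_2<\rho$. So $f$ is again covered. The diameter bounds are the last assertion of Theorem~\ref{thm:oracle}. For the second statement, the proof of \eqref{eq:reduction} used coverage only on $\Sigma(s)\cup H_1(c\rho_n(r,s))$.
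\end{proof}

\section{Discussion}

Under non-interactive local privacy, the range of honest adaptation depends on how the data are divided among their owners. The factor $4/3$ is the starting point of a curve that crosses the non-private factor $2$ and then diverges. On part of that curve, for small $r$, the uniform density is no longer least favourable, and the boundary cannot be read off from estimation and uniformity testing.

The construction is meant to establish rates, and its logarithmic factors are far too large for practical use. Our lower bound has no such factors, and we do not know the optimal power of the logarithm. The lower bound also relies on the channels being fixed in advance, so it does not apply to protocols with shared randomness or interaction. Finally, the gains come from independence within a record. It would be useful to know how much dependence within records, or heterogeneity between individuals, they can withstand.

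\appendix

\section*{Notation}

We write $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ for the Euclidean, $\ell^1$ and maximum norms of vectors. For matrices, $\|\cdot\|_{\op}$ and $\|\cdot\|_{\HS}$ are the operator and Hilbert--Schmidt norms. The symbols $\lesssim$ and $\asymp$ hide constants only, and $N$ is always taken large enough. An event is \emph{overwhelming} if it fails with probability at most $Ce^{-cL^2}$. An intersection of $N^{O(1)}$ such events is again overwhelming.

Besides the inequalities of Hoeffding, Bernstein and Anderson, we use three standard facts.
\begin{itemize}
\item The Marcinkiewicz--Zygmund inequality: for centred i.i.d.\ variables and $p\ge2$, $\|m^{-1}\sum_{i\le m}Y_i\|_{L^p}\le C\sqrt{p/m}\,\|Y_1\|_{L^p}$ \citep{BLM}.
\item The Gaussian Poincar\'e inequality: for $\theta\sim\mathcal N(0,\Gamma)$ and $F$ of class $C^1$, $\Var F(\theta)\le\|\Gamma\|_{\op}\E|\nabla F(\theta)|^2$ \citep{BLM}.
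\item The second-order Stein identity: for $w\sim\mathcal N(0,I)$ and a $C^1$ vector field $V$ with bounded derivative,
\begin{equation}\label{eq:stein}
\E\{\langle V(w),w\rangle-\operatorname{div}V(w)\}^2=\E|V(w)|^2+\E\tr\{(\nabla V(w))^2\}\tag{S}
\end{equation}
\citep{BZ}.
\end{itemize}

\section{Privacy mechanism}

The following procedure locates a mean from its residues at dyadic scales. This idea is used for private Gaussian estimation by \citet{JKMW}. We need a version with very small bias.

\begin{lem}\label{lem:mean}
Fix $K>0$. Let $w>0$ and $m\alpha^2\ge L^3$. There are non-interactive $\alpha$-private one-bit channels for $m$ individuals, and an estimator $\widehat y$, with the following property. Suppose that the individuals hold i.i.d.\ real variables $Y_i$ with mean $y$, and that
\begin{equation}\label{eq:width}
|y|\le N^Kw,\qquad\E(|Y_1-y|-w)^+\le w/N^2 .
\end{equation}
Then there is an overwhelming event, determined by a fixed subset of the reports, on which, conditionally on these reports, $\widehat y-y=b+\xi$. Here $b$ is a constant with $|b|\le2w/N^2$, and $\xi$ is centred and sub-Gaussian with variance proxy $CLw^2/(m\alpha^2)$.
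\end{lem}

\begin{proof}
Put $c_\alpha=(e^\alpha+1)/(e^\alpha-1)\lesssim1/\alpha$. A number $t\in[-v,v]$ can be released as $\pm vc_\alpha$, with probabilities $\{1\pm t/(vc_\alpha)\}/2$. This release is unbiased and $\alpha$-private.

Consider the scales $v=4w,8w,\ldots$, up to the first one exceeding $4N^Kw$. For $o\in\{0,1\}$ let
\[
g_{v,o}(t)=v\{\dist(t/v+o,4\mathbb Z)-1\}\in[-v,v].
\]
Each of the $O(L)$ pairs $(v,o)$ receives its own group of $m'\gtrsim m/L$ individuals, who release $g_{v,o}(Y_i)$ as above.

The statistician works down the scales, starting from the estimate $0$. Suppose that the current estimate $y'$ satisfies $|y'-y|\le v/4$, as it does at the top scale. The interval $I=[y'-v/2,y'+v/2]$ contains $[y-w,y+w]$. On $I$, at least one of the two functions $g_{v,o}$ is affine, with slope $\pm1$. A change of sign and an additive constant, both determined by $y'$, turn it into a $1$-Lipschitz function $g$ with $g(t)=t$ on $I$. Then $|g(t)-t|\le2(|t-y|-w)^+$ for all $t$, so $|\E g(Y_1)-y|\le2w/N^2$.

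The new estimate is the average report of the group $(v,o)$, with the same sign and constant applied. Given the larger scales, it has mean $\E g(Y_1)$. By Hoeffding's lemma, it is sub-Gaussian with variance proxy $v^2c_\alpha^2/m'\lesssim Lv^2/(m\alpha^2)\le v^2/L^2$. It is therefore within $v/8$ of $y$ with overwhelming probability, which is the hypothesis at scale $v/2$. The estimate obtained at the last scale $v=4w$ has the stated form.
\end{proof}

\section{Confidence set based on block energies}\label{app:upper}

This appendix proves Theorem~\ref{thm:oracle}. We fix $f\in\Sigma(r)$ and a block of size $k\le N^{O(1)}$, and write $\beta=\beta_j(f)$ and $\psi(x)=(\psi_b(x))_b$. By (W2) and (W3),
\[
|\psi(x)|_1\lesssim\sqrt k,\qquad|\beta|_\infty\lesssim1/\sqrt k,\qquad|\beta|\le R .
\]
Also, $\Var\langle c,\psi(X_{11})\rangle\le U|c|^2$ for every vector $c$, and $\lfloor T/2\rfloor\ge T/3$.

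\subsection{Concentration within a record}

\begin{lem}\label{lem:widths}
For a suitable constant $K$, condition \eqref{eq:width} holds in tasks (a) and (b). It also holds in task (c) whenever $w\ge w_j(E_j(f))$.
\end{lem}

\begin{proof}
Each statistic is bounded by $N^{O(1)}$, and each width is at least $1/T$. It therefore suffices to show that the statistic lies within one width of its mean with overwhelming probability. In task (a) this is Hoeffding's inequality. For the other tasks, put $\Delta=\widetilde\beta-\beta$ and $\Delta'=\widetilde\beta'-\beta$.

\emph{Task (b).} By \eqref{eq:bias}, the kernel $\psi(x)^\top A_B\psi(x')$ is bounded by $M=Ck\sqrt{L/B}$. The centred statistic equals
\[
\langle A_B\beta,\Delta\rangle+\langle A_B\beta,\Delta'\rangle+\Delta^\top A_B\Delta' .
\]
The last term is a double average, over two independent samples, of a kernel that is bounded by $4M$ and centred in each argument. Two applications of the Marcinkiewicz--Zygmund inequality bound its $L^p$ norm by $CpM/T$. With $p=L^2$, Markov's inequality shows that it is $O(L^2M/T)$ with overwhelming probability.

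The function $\langle A_B\beta,\psi(\cdot)\rangle$ is bounded by $M$. Its variance is at most $UR^2(k/B)^2$, because $\|A_B\|_{\op}\le k/B$. By Bernstein's inequality, the first two terms are
\[
O\Bigl(\frac{Lk}{B\sqrt T}+\frac{L^2M}T\Bigr)
\]
with overwhelming probability. Since $T\le B$, the total is $O(L^{5/2}k/(T\sqrt B))$, which is less than the width.

\emph{Task (c).} All bounds in this paragraph hold with overwhelming probability. Bernstein's inequality gives $|\Delta'|_\infty\lesssim L^2(T^{-1/2}+\sqrt k/T)$, and always $|\Delta'|_1\lesssim\sqrt k$. Use $|\Delta'|^2\le k|\Delta'|_\infty^2$ if $T\ge k$, and $|\Delta'|^2\le|\Delta'|_1|\Delta'|_\infty$ otherwise. In both cases,
\[
|\widetilde\beta'|\lesssim|\beta|+L^2\sqrt{k/T},\qquad
\|\langle\widetilde\beta',\psi(\cdot)\rangle\|_\infty\lesssim\sqrt k\,|\widetilde\beta'|_\infty\lesssim L^2(1+k/T).
\]
The centred statistic is $\langle\Delta,\widetilde\beta'\rangle+\langle\beta,\Delta'\rangle$. Apply Bernstein's inequality to the first term given $\widetilde\beta'$, and directly to the second. The sum is
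\[
O\bigl(L^4\{|\beta|/\sqrt T+\sqrt k/T+k/T^2\}\bigr),
\]
which is less than $w_j(E_j(f))$.
\end{proof}

\subsection{Coverage}

We show that $f$ satisfies \eqref{eq:c0}--\eqref{eq:c3} with overwhelming probability. In tasks (b) and (c) one has $m\alpha^2\asymp N/L^3$. Lemmas~\ref{lem:mean} and~\ref{lem:widths} bound the error by $CL^3w/\sqrt N$, where $w$ is the width. This gives \eqref{eq:c2} and \eqref{eq:c3}.

In task (a), each subgroup has $m\alpha^2\asymp N/(BL^3)\ge L^4$, so Lemma~\ref{lem:mean} applies. Condition on the reports singled out in that lemma, and work on the intersection of its events. Let $\vartheta=(\vartheta_a(f))_{a\in\mathcal D_B}$, $z=\widehat\vartheta-\vartheta$ and $z'=\widehat\vartheta'-\vartheta$. The vectors $z$ and $z'$ are independent. Each has a mean of norm at most $\nu_B$, and independent sub-Gaussian coordinates with variance proxy $CL^6\nu_B^2$. Hence, for any fixed vector $c$, with overwhelming probability,
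\[
|\langle c,z\rangle|+|\langle c,z'\rangle|\lesssim L^4\nu_B|c| .
\]
Coordinate vectors give \eqref{eq:c0} and $|z'|\lesssim L^4\sqrt B\,\nu_B$. Now
\[
\widehat G_B-G_B(f)=\langle\vartheta,z+z'\rangle+\langle z',z\rangle .
\]
Use the bound with $c=\vartheta$, and then the bound for $z$ with $c=z'$, conditionally on $z'$. The error is $O(L^4\nu_B\sqrt{G_B(f)}+L^8\sqrt B\,\nu_B^2)$, which gives \eqref{eq:c1}.

Thus $P_f(f\notin C_n)\le Ce^{-cL^2}$ uniformly over $\Sigma(r)$. This is at most $\gamma$ once $N$ exceeds a constant. Below that constant, $C_n=\Sigma(r)$.

\subsection{Diameter}

\begin{lem}\label{lem:energy}
If $g,h\in C_n$, then $E_j(g)\le2E_j(h)+L^Ce(k,E_j(h))$ for every wavelet block used in the construction.
\end{lem}

\begin{proof}
Put $u=E_j(h)$. We may assume that $E_j(g)\ge u$. We treat the three terms of \eqref{eq:e} separately.

\emph{Third term.} Choose a dyadic $w\in[w_j(E_j(g)),2w_j(E_j(g)))$. Constraint \eqref{eq:c3} applies to both $g$ and $h$, so
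\[
E_j(g)-u\le4\ell L^5\Bigl\{\sqrt{\frac{E_j(g)}{NT}}+\frac{2k}{T\sqrt N\,(T\wedge\sqrt k)}\Bigr\}.
\]
The first summand contributes at most $E_j(g)/2+8\ell^2L^{10}/(NT)$, and $1/(NT)$ is smaller than the second summand. This proves the claim with the third term in place of the minimum.

\emph{First term.} In any task (a), let $x=|G_B(g)-G_B(h)|$. Since $G_B(h)\le u$ and $\sqrt{G_B(g)}\le\sqrt u+\sqrt x$, constraint \eqref{eq:c1} gives $x\le\ell\nu_B(2\sqrt u+\sqrt x)+2\ell\sqrt B\,\nu_B^2$. Hence
\begin{equation}\label{eq:G}
|G_B(g)-G_B(h)|\le4\ell\nu_B\sqrt u+5\ell^2\sqrt B\,\nu_B^2 .
\end{equation}
If $k\le N/L^7$, take $B=k$. Then $G_B=E_j$, and \eqref{eq:G} yields $E_j(g)\le2u+9\ell^2k^{3/2}/(NT)$. If $k>N/L^7$, the third term is at most $L^{7/2}$ times the first, and the previous case suffices.

\emph{Second term.} We need only consider the case where it is strictly the smallest. Comparison with the first term then gives $B_*:=\sqrt{N(1+Tu)}<k$. In particular $\sqrt k>N^{1/4}$, so comparison with the third term gives $T<N^{1/4}$. Thus $\sqrt N\le B_*\lesssim N^{5/8}$. The power of two $B\in(B_*/2,B_*]$ is therefore used in both (a) and (b). By \eqref{eq:c2} and \eqref{eq:G},
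\begin{align*}
E_j(g)-u&\le\frac kB\,|G_B(g)-G_B(h)|+\frac{2\ell k}{T\sqrt{BN}}\\
&\lesssim\frac{\ell^2k}T\Bigl\{\sqrt{\frac{1+Tu}{BN}}+\frac{\sqrt B}N\Bigr\}
\lesssim\frac{\ell^2k}T\,\frac{(1+Tu)^{1/4}}{N^{3/4}} .\qedhere
\end{align*}
\end{proof}

Let $g,h\in C_n$, and split $\|g-h\|_2^2$ into blocks. By \eqref{eq:c0} with $B=k$, the scaling block and the blocks $j<J$ contribute $O(\ell^24^J/(NT))$. A block $j\ge J$ used in the construction contributes at most $2E_j(g)+2E_j(h)$. By Lemma~\ref{lem:energy} and $g\in\Sigma(r)$, this is at most
\[
6E_j(h)+L^C\{2^{-2jr}\wedge e(2^j,E_j(h))\}.
\]
There are $O(L)$ such blocks. The remaining blocks have $2^j>(NT)^{1/(2r)}$, and contribute $O(1/(NT))$ in total. This proves the first diameter bound of Theorem~\ref{thm:oracle}.

If $g$ and $h$ both lie in $\Sigma(t)$, the blocks $j\ge J$ contribute $O(2^{-2Jt})$. Taking $2^J\asymp(NT)^{1/(2t+2)}\wedge(N/L^7)$ gives the second bound. \qed

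\section{Lower bounds for smoothness testing and adaptation}\label{app:lower}

\subsection{Perturbations of the uniform density}

In a wavelet block of size $k$, choose $\psi_1,\ldots,\psi_m$ with disjoint supports, where $m\asymp k$ and $m\le k$. Put $c_0=\{\frac12\wedge(U-1)\}/(2C_\psi)$. Take a $C^2$ function $\phi$ with $\phi(t)=t$ for $|t|\le c_0/\sqrt k$, and
\[
|\phi|\le2c_0/\sqrt k,\qquad|\phi'|\le1,\qquad|\phi''|\lesssim\sqrt k .
\]
For every $\theta\in\mathbb R^m$, the function
\[
f_\theta=1+\sum_{b=1}^m\phi(\theta_b)\psi_b
\]
is a density with values in $[\frac12,U]$. It belongs to $\Sigma(t)$ if $|\theta|\le k^{-t}$. Call $\theta$ \emph{clipped} if $|\theta|_\infty>c_0/\sqrt k$, and put $\omega(\theta)=1+k\1\{\theta\text{ is clipped}\}$. On unclipped vectors, $\theta\mapsto f_\theta$ is an isometry. If $\theta$ is centred Gaussian with coordinate variances $O(k^{-1-2r})$, then
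\begin{equation}\label{eq:clip}
\PP(\theta\text{ is clipped})\le2k\exp(-ck^{2r}),\qquad\E\,\omega(\theta)^2\lesssim1 .
\end{equation}

Let $\mu_i$ be the law of $Z_i$ under the uniform density. Privacy gives $e^{-\alpha}\mu_i\le Q_i(\cdot\mid x)\le e^\alpha\mu_i$. So $Q_i(\cdot\mid x)$ has a jointly measurable $\mu_i$-density $q_i(z\mid x)$ with values in $[e^{-\alpha},e^\alpha]$. Under $f_\theta$, the report has $\mu_i$-density $1+F_i(\theta)\ge e^{-\alpha}$, where
\[
F_i(\theta)=F_i(\theta,z)=\int\{q_i(z\mid x)-1\}\prod_{t=1}^Tf_\theta(x_t)\,dx .
\]
We suppress $z$, and all derivatives are with respect to $\theta$.

\begin{lem}\label{lem:derivatives}
Uniformly in $i$, $z$ and $\theta$, one has $|F_i|\lesssim\alpha$ and
\[
|\nabla F_i|\lesssim\alpha\sqrt T,\qquad
\|\nabla^2F_i\|_{\HS}\lesssim\alpha T\,\omega(\theta),\qquad
\sum_b|\partial_b^2F_i|\lesssim\alpha T(T\wedge\sqrt k)\,\omega(\theta).
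\]
The same bounds hold for $\theta\mapsto F_i(D\theta)$, for any diagonal matrix $0\preceq D\preceq I$.
\end{lem}

\begin{proof}
Put $g=q_i(z\mid\cdot)-1$, so that $|g|\lesssim\alpha$. Write $F_i(\theta)=G(y)$, where $y_b=\phi(\theta_b)$, $G(y)=\int g\,p^{\otimes T}$ and $p=1+\sum_by_b\psi_b\ge\frac12$. Under $p$, the scores $h_b=\psi_b/p$ are centred and orthogonal, with second moments at most $2$. For $X_1,\ldots,X_T$ i.i.d.\ with density $p$,
\[
\partial_bG=\E\Bigl[g\sum_th_b(X_t)\Bigr],\qquad
\partial_b\partial_{b'}G=\E\Bigl[g\sum_{t\ne t'}h_b(X_t)h_{b'}(X_{t'})\Bigr].
\]
For a vector $c$ and a symmetric matrix $A$, orthogonality gives
\[
\E\Bigl\{\sum_t\langle c,h(X_t)\rangle\Bigr\}^2\le2T|c|^2,\qquad
\E\Bigl\{\sum_{t\ne t'}h(X_t)^\top Ah(X_{t'})\Bigr\}^2\le8T^2\|A\|_{\HS}^2 .
\]
By the Cauchy--Schwarz inequality and duality, $|\nabla G|\lesssim\alpha\sqrt T$ and $\|\nabla^2G\|_{\HS}\lesssim\alpha T$. Hence $\sum_b|\partial_b^2G|\lesssim\alpha T\sqrt k$. Since the supports are disjoint, we also have
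\[
\sum_b|\partial_b^2G|\lesssim\alpha T^2\sum_b\|\psi_b\|_{L^1}^2\le\alpha T^2 .
\]
The chain rule multiplies these derivatives by factors $|\phi'|\le1$. It also adds the diagonal terms $\phi''(\theta_b)\partial_bG$ to the Hessian. These vanish unless $\theta$ is clipped, and their absolute values sum to $O(k\alpha\sqrt T)$. The last assertion follows because $D\theta$ can be clipped only if $\theta$ is.
\end{proof}

\subsection{A prior defined by a fixed point}

Let $k$ be the power of two given by Lemma~\ref{lem:rates}. Put
\[
u=k^{-2s},\qquad\lambda=\frac Tk\{k^{-2r}\wedge e(k,u)\}.
\]
Then $k\to\infty$ and $k\lambda/T\asymp k^{-2r}\asymp\rho_n(r,s)^2$. Moreover,
\begin{equation}\label{eq:lambda}
N\lambda\le\sqrt k,\qquad N^3\lambda^4\le1+Tu,\qquad N\lambda^2(T\wedge\sqrt k)^2\le1,\qquad N^2\lambda^3\lesssim1 .
\end{equation}
The first three bounds come from \eqref{eq:e}. For the fourth, if $T\ge\sqrt k$, the first and third give $\lambda^2\le N^{-3/2}$. If $T<\sqrt k$, the second and third give $\lambda^5\le(2T/N^3)/(T\sqrt N)=2N^{-7/2}$. In either case $\lambda\lesssim N^{-2/3}$.

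Let $\eta\in(0,1)$ be a small constant. Implicit constants below do not depend on it. Define
\[
\sigma^2=\frac{\eta\lambda}T,\qquad B=\frac m{4k}(N\lambda)^2\le\frac m4 .
\]
For $v\in[0,1]$, define $t_v\ge0$ by
\[
t_v^2=\begin{cases}0&\text{if }Tu\le1\quad\text{(Case I)},\\
\eta N\lambda^2/T+v\sigma^2&\text{if }Tu>1\quad\text{(Case II)}.\end{cases}
\]
By the second bound in \eqref{eq:lambda}, $t_0^2B\le\eta u$ in both cases.

Given a symmetric matrix $0\preceq H\preceq I$ and a diagonal matrix $0\preceq D\preceq I$, draw independently
\[
\zeta\sim\mathcal N(0,H),\qquad\xi\sim\mathcal N(0,\sigma^2(I-H)),\qquad\text{and put}\quad\theta_v=t_v\zeta+\sqrt v\,\xi .
\]
The two random densities of Proposition~\ref{prop:pair} will be
\[
f_0:=f_{D\theta_0},\qquad f_1:=f_{D\theta_1}.
\]
Write $\Phi_i(\theta)=F_i(D\theta)$, and define
\[
\Lambda_i(z)=\E\nabla\Phi_i(\theta_1,z),\qquad M=\sum_{i=1}^n\int\Lambda_i\Lambda_i^\top\,d\mu_i .
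\]
The matrix $H$ will select the directions in which $M$ is large. The weights $D$ prevent these directions from concentrating on a few coordinates, which would make $\theta_0$ clipped. Reweighting coordinates for this purpose is analogous to the reduction of leverage scores by \citet{CLMMPS}.

\begin{lem}\label{lem:fixed}
One can choose $H$ and $D$ such that $\tr H\le B$, $\max_bH_{bb}\le2B/m$, at least $m/2$ diagonal entries of $D$ equal one, and
\[
\sigma^2\bigl\|(I-H)^{1/2}M(I-H)^{1/2}\bigr\|_{\HS}\lesssim\eta .
\]
\end{lem}

\begin{proof}
By Lemma~\ref{lem:derivatives}, $\tr M\le C_1NT$ for all $(H,D)$. Put $m_*=C_1NT/B$. Define $H'$ by applying $x\mapsto(x/m_*)\wedge1$ to the eigenvalues of $M$. Define $D'_{bb}$ as the projection of $D_{bb}+2B/m-H_{bb}$ onto $[0,1]$. By dominated convergence, $M$ is continuous in $(H,D)$. So $(H,D)\mapsto(H',D')$ is a continuous map of a compact convex set into itself. Let $(H,D)$ be a fixed point, which exists by Brouwer's theorem.

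Then $\tr H\le\tr M/m_*\le B$. If $D_{bb}=0$, the $b$th row of $M$ vanishes, so $H_{bb}=0$ and $D'_{bb}>0$, a contradiction. If $0<D_{bb}<1$, then $H_{bb}=2B/m$, and the trace bound allows this for at most $m/2$ indices. If $D_{bb}=1$, then $H_{bb}\le2B/m$.

Finally, if $x_1,\ldots,x_m$ are the eigenvalues of $M$, the squared Hilbert--Schmidt norm in the statement is
\[
\sum_bx_b^2\{(1-x_b/m_*)^+\}^2\le m_*\tr M\le\frac{(C_1NT)^2}B\lesssim\frac{T^2}{\lambda^2}=\frac{\eta^2}{\sigma^4}.\qedhere
\]
\end{proof}

We keep this choice of $H$ and $D$ for the rest of the proof.

\subsection{Validity of the two densities}

For every $v$, the covariance of $\theta_v$ is at most $t_0^2H+\sigma^2I$. Its diagonal entries are at most $2\eta u/m+\sigma^2\lesssim k^{-1-2r}$, so \eqref{eq:clip} applies to $\theta_v$. Also,
\[
\E|\theta_0|^2\le\eta k^{-2s},\qquad\E|\theta_1|^2\le\eta u+m\sigma^2\le2\eta k^{-2r}.
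\]
By Markov's inequality, $f_0\in\Sigma(s)$ and $f_1\in\Sigma(r)$ with probability at least $1-3\eta$.

Let $\mathcal I=\{b:D_{bb}=1\}$. The covariance of the subvector $\xi_{\mathcal I}/\sigma$ is at most the identity. Its trace is at least $m/4$, because $H_{bb}\le1/2$. Chebyshev's inequality gives $\PP(|\xi_{\mathcal I}|^2<m\sigma^2/8)\le32/m$. By Anderson's inequality, the same bound holds after any deterministic shift of $\xi_{\mathcal I}$. We apply it, given $\zeta$, to $\theta_1-\theta_0$ and to $\theta_1$. Together with \eqref{eq:clip}, this shows that with probability $1-o(1)$,
\[
\|f_1-f_0\|_2\ge\sigma\sqrt{m/8},\qquad\dist_2(f_1,\Sigma(s))\ge\sigma\sqrt{m/8}-Rk^{-s}.
\]
Here $\sigma\sqrt m\asymp\sqrt\eta\,\rho_n(r,s)$, and $k^{-s}=o(\rho_n(r,s))$ if $s>r$. For small $\eta$, this proves the first property in Proposition~\ref{prop:pair}.

\subsection{Linearisation of the channels}

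\begin{lem}\label{lem:remainder}
The remainder $\mathcal E_i=\Phi_i(\theta_1)-\Phi_i(\theta_0)-\langle\Lambda_i,\xi\rangle$ satisfies $\E\,\mathcal E_i^2\lesssim\eta/n$, uniformly in $i$ and $z$.
\end{lem}

\begin{proof}
We drop the index $i$, and recall that $\eta/n=\alpha^2\eta/N$. Let $\E_\xi$ denote integration over $\xi$ only. Write $\mathcal E=\mathcal E'+\mathcal E''$, where
\[
\mathcal E'=\Phi(\theta_1)-\E_\xi\Phi(\theta_1)-\langle\Lambda,\xi\rangle,\qquad
\mathcal E''=\E_\xi\Phi(\theta_1)-\Phi(\theta_0).
\]
Given $\zeta$, the term $\mathcal E'$ is centred. Apply the Poincar\'e inequality in $\xi$, and then to each coordinate of $\nabla\Phi(\theta_1)$, whose mean is $\Lambda$. Lemma~\ref{lem:derivatives}, \eqref{eq:clip} and \eqref{eq:lambda} give
\begin{align*}
\E(\mathcal E')^2&\le\sigma^2\,\E|\nabla\Phi(\theta_1)-\Lambda|^2
\le\sigma^2(t_0^2+\sigma^2)\,\E\|\nabla^2\Phi(\theta_1)\|_{\HS}^2\\
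&\lesssim\alpha^2\eta^2(N\lambda^3+\lambda^2)\lesssim\alpha^2\eta^2/N .
\end{align*}

For $\mathcal E''$, differentiate $\E_\xi\Phi(\theta_v)$ in $v$ and integrate by parts in $\xi$. In Case II, $dt_v/dv=\sigma^2/(2t_v)$. We obtain
\[
\mathcal E''=\frac{\sigma^2}2\int_0^1\E_\xi\{\tr\nabla^2\Phi(\theta_v)+\Xi_v\}\,dv,
\]
where
\[
\Xi_v=\begin{cases}-\tr\{H\nabla^2\Phi(\theta_v)\}&\text{in Case I},\\
t_v^{-1}\langle\nabla\Phi(\theta_v),\zeta\rangle-\tr\{H\nabla^2\Phi(\theta_v)\}&\text{in Case II}.\end{cases}
\]
By Jensen's inequality, it suffices to bound the second moments of the two integrands. First,
\[
\sigma^4\,\E\{\tr\nabla^2\Phi(\theta_v)\}^2\lesssim\alpha^2\eta^2\lambda^2(T\wedge\sqrt k)^2\le\alpha^2\eta^2/N .
\]
In Case I, $\|H\|_{\HS}^2\le\tr H\le B$ and $N^3\lambda^4\le2$, so
\[
\sigma^4\,\E\,\Xi_v^2\lesssim\sigma^4B\alpha^2T^2\le\alpha^2\eta^2N^2\lambda^4\lesssim\alpha^2\eta^2/N .
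\]
In Case II this bound is too weak, and we use the cancellation between the two terms of $\Xi_v$. Write $\zeta=H^{1/2}w$ with $w\sim\mathcal N(0,I)$. For fixed $\xi$, put $V(w)=t_v^{-1}H^{1/2}\nabla\Phi(\theta_v)$. Then $\nabla V=H^{1/2}\nabla^2\Phi(\theta_v)H^{1/2}$, and therefore
\[
\Xi_v=\langle V(w),w\rangle-\operatorname{div}V(w).
\]
The identity \eqref{eq:stein} gives a bound that does not involve $B$:
\[
\sigma^4\,\E\,\Xi_v^2\lesssim\sigma^4\alpha^2\Bigl(\frac T{t_0^2}+T^2\Bigr)=\alpha^2\Bigl(\frac\eta N+\eta^2\lambda^2\Bigr)\lesssim\frac{\alpha^2\eta}N .\qedhere
\]
\end{proof}

\subsection{Second moment of the private mixture}

We now prove the second property in Proposition~\ref{prop:pair}. Given $\zeta$, consider the three functions of $z$
\[
p_i=1+\Phi_i(\theta_0),\qquad p_i^\xi=1+\Phi_i(\theta_1),\qquad l_i^\xi=p_i+\langle\Lambda_i,\xi\rangle .
\]
The first two are the $\mu_i$-densities of $Z_i$ under $f_0$ and $f_1$. The third may take negative values. It integrates to one, because $\int\Phi_i(\theta)\,d\mu_i=0$ for all $\theta$, and hence $\int\Lambda_i\,d\mu_i=0$. Let $p$, $p^\xi$ and $l^\xi$ be the tensor products over $i$. Integrals of these are taken against $\bigotimes_i\mu_i$.

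Put $M_i=\int\Lambda_i\Lambda_i^\top p_i^{-1}\,d\mu_i$, and define the event
\[
\mathcal G=\Bigl\{\sum_i\int\frac{\mathcal E_i^2}{p_i^\xi}\,d\mu_i\le\sqrt\eta,\quad\max_i\xi^\top M_i\xi\le1\Bigr\}.
\]
By Lemma~\ref{lem:remainder}, the first condition fails with probability $O(\sqrt\eta)$. Given $\zeta$, the second fails with probability at most
\[
\sum_i\E_\xi(\xi^\top M_i\xi)^2\le3\sum_i(\sigma^2\tr M_i)^2\lesssim n\alpha^4\eta^2\lambda^2\lesssim\eta^2 .
\]
So $\pi(\zeta)=\PP(\mathcal G^c\mid\zeta)$ has expectation $O(\sqrt\eta)$.

On $\mathcal G$, the Cauchy--Schwarz inequality gives
\[
\|l^\xi-p^\xi\|_{L^1}^2\le\int\frac{(l^\xi-p^\xi)^2}{p^\xi}=\prod_i\Bigl(1+\int\frac{\mathcal E_i^2}{p_i^\xi}\,d\mu_i\Bigr)-1\le e^{\sqrt\eta}-1 .
\]
Therefore $\bar l=\E_\xi(\1_{\mathcal G}\,l^\xi)$ satisfies
\begin{equation}\label{eq:tv1}
\|\E_\xi p^\xi-\bar l\|_{L^1}\le\pi(\zeta)+C\eta^{1/4}.
\end{equation}

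Next, let $\xi'$ be an independent copy of $\xi$. One has $\int l_i^\xi l_i^{\xi'}p_i^{-1}\,d\mu_i=1+\xi^\top M_i\xi'$. If $\mathcal G$ holds for both $\xi$ and $\xi'$, then $|\xi^\top M_i\xi'|\le1$, so this factor lies between $0$ and $\exp(\xi^\top M_i\xi')$. Since $\int\bar l=1-\pi(\zeta)$,
\[
\|\bar l-p\|_{L^1}^2\le\int\frac{(\bar l-p)^2}p\le\E_{\xi,\xi'}\exp\Bigl(\xi^\top\sum_iM_i\,\xi'\Bigr)-1+2\pi(\zeta).
\]
Let $x_1,\ldots,x_m$ be the eigenvalues of $\sigma^2(I-H)^{1/2}(\sum_iM_i)(I-H)^{1/2}$. As $0\preceq\sum_iM_i\preceq e^\alpha M$, Lemma~\ref{lem:fixed} gives $\sum_bx_b^2\lesssim\eta^2$. For small $\eta$, the Gaussian expectation above equals $\prod_b(1-x_b^2)^{-1/2}\le1+C\eta^2$. Hence
\begin{equation}\label{eq:tv2}
\|\bar l-p\|_{L^1}^2\le C\eta^2+2\pi(\zeta).
\end{equation}

Averaging \eqref{eq:tv1} and \eqref{eq:tv2} over $\zeta$, we find
\[
\E\bigl\|P_{f_0}-\E(P_{f_1}\mid\zeta)\bigr\|_{\TV}\lesssim\eta^{1/4}.
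\]
Since $f_0$ is a function of $\zeta$, convexity allows us to condition on $f_0$ instead. Choosing $\eta$ small in terms of $\varepsilon$ completes the proof of Proposition~\ref{prop:pair}. \qed

\subsection{The estimation bound}

The rate $\delta_n(s)$ is that of \citet{KBY}. We include a short proof of the form we need, which is in probability and for our classes.

\begin{lem}\label{lem:fano}
For every $\varepsilon>0$ there is $c>0$ such that, for large $N$, every set that is honest over $\Sigma(s)$ satisfies $\sup_{f\in\Sigma(s)}P_f\{|C_n|_2\ge c\delta_n(s)\}\ge1-\gamma-\varepsilon$.
\end{lem}

\begin{proof}
For $\eta\in(0,1)$, let $k$ be the smallest power of two exceeding $\eta^{-1}\{(NT)^{1/(2s+2)}\wedge N\}$. Let $\theta\sim\mathcal N(0,\sigma^2I_m)$ with $\sigma^2=\eta k^{-2s-1}$, and draw the data from $f_\theta$. With probability at least $1-\eta-o(1)$, the vector $\theta$ is unclipped and $f_\theta\in\Sigma(s)$.

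The reports are independent given $\theta$. Bounding each Kullback--Leibler divergence by a $\chi^2$-divergence, and using Lemma~\ref{lem:derivatives} and the Poincar\'e inequality, we see that the mutual information satisfies
\[
I(\theta;Z_1,\ldots,Z_n)\le e^\alpha\sum_i\int\Var F_i(\theta)\,d\mu_i\lesssim N(1\wedge T\sigma^2)\le\eta k .
\]
Every ball of radius $v=e^{-3/2}\sigma\sqrt m$ has prior mass at most $e^{-m}$, by Anderson's inequality and the Chernoff bound for $\chi_m^2$. Hence the event
\[
\{\theta\text{ is unclipped},\ f_\theta\in C_n,\ |C_n|_2<v\}
\]
has probability at most $e^{-m}$ under the product of the marginal laws of $\theta$ and of the reports. By Fano's inequality, its probability under the joint law is at most $(C\eta k+\log2)/m\le C\eta+o(1)$. Honesty now gives
\[
\PP\{f_\theta\in\Sigma(s),\ |C_n|_2\ge v\}\ge1-\gamma-C\eta-o(1).
\]
For fixed $\eta$ one has $v\asymp k^{-s}\asymp\delta_n(s)$, and the claim follows.
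\end{proof}

\section{Comparison of the rates}\label{app:rates}

\begin{lem}\label{lem:rates}
One has $\sup_{k\ge1}\{k^{-2r}\wedge e(k,k^{-2s})\}\asymp\rho_n(r,s)^2$. Up to a constant factor, the supremum is attained at a power of two $k\to\infty$ with $k^{-r}\asymp\rho_n(r,s)$.
\end{lem}

\begin{proof}
Put $\bar e(k)=e(k,k^{-2\bar s})$. We claim that $\bar e(k)/2\le e(k,k^{-2s})\le\bar e(k)$. Only the case $s>1/4$ needs an argument. If $T\ge\sqrt k$, the second term in \eqref{eq:e} is at least the geometric mean of the other two, so it plays no role. If $T<\sqrt k$, then $Tk^{-2\bar s}<1$, so the choice of $u$ changes that term by a factor of at most $2^{1/4}$.

Each of the three terms of $\bar e(k)$, including the prefactor $k/T$, is continuous and increasing in $k$, and at most triples when $k$ doubles. The $i$th term equals $k^{-2r}$ at a point of order $k_i$. Their minimum therefore equals $k^{-2r}$ at a point $k_*\asymp k_1\vee k_2\vee k_3$, which tends to infinity. The function $k^{-2r}\wedge\bar e(k)$ is maximal at $k_*$, and is of the same order at the nearest power of two.
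\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boundary}]
Write $k_i\asymp N^{\kappa_i}$, so that $\kappa_3=\kappa$. Both benchmarks are of the order of a power of $N$. By Theorem~\ref{thm:main}, adaptation to $s$ is possible if and only if $\rho_n(r,s)\lesssim\delta_n(s)$, and one set then works for all such $s$. This condition says that, for some $i$,
\begin{equation}\label{eq:criterion}
r\kappa_i\ge\frac{(1+\tau)s}{2s+2}\qquad\text{or}\qquad r\kappa_i\ge s .
\end{equation}

Consider the first alternative. For $i=1$ it reads $s\le4r/3$. For $i=3$ it reads $s\le2r\kappa/(1+\tau-2r\kappa)$, where the denominator is positive because $2r\kappa<\tau+\frac12$. For $i=2$ it is the pair of conditions
\[
s\le\frac{r(4\tau+3)}{r+2\tau+2},\qquad\frac{s(4r+2-\bar s)}{s+1}\le3r .
\]
The last fraction increases strictly from $0$ to $4r+7/4$ as $s$ ranges over $(0,\infty)$. So $s^\circ$ is well defined, and the last condition is $s\le s^\circ$.

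The second alternative in \eqref{eq:criterion} forces $\kappa_i\ge1$. For $k\ge N$, the third term of \eqref{eq:e} is at most the first, so $\kappa_1\ge1$ implies $\kappa\ge\kappa_1$. If $\kappa_2\ge1$, then $\tau>1/4$, so for $k\ge N$ the third term is also at most the second, and $\kappa\ge\kappa_2$. The second alternative therefore reduces to $s\le r\kappa$. This proves the formula for $s^\star$.

For $\tau=0$, the last two entries in the definition of $s^\star$ are smaller than $r$. Also $s^\circ\ge3r/(r+2)$, since $s(4r+2)/(s+1)=3r$ at $s=3r/(r+2)$. This gives the first case.

The first two entries are always smaller than $2r$. The third exceeds $2r$ if and only if $(2r+1)\kappa>1+\tau$, that is, $\tau>2r$ and $\tau>1/2$. The fourth exceeds $2r$ only if $\tau>4r+1/2$, and it diverges with $\tau$. This gives the second case.

Finally, let $r\ge1/2$ and $\kappa'=(2\tau+1)/(4r+1)$. The number $(4\tau+3)/(8r+4)$ is the mediant of $\kappa_1=(2\tau+2)/(4r+3)$ and $\kappa'$, so $\kappa_2\le\kappa_1\vee\kappa'$. If $\tau\le r-1/4$, then $\kappa'\le\kappa_1\le1/2$, and $s^\star=4r/3$. Otherwise $\kappa'>\kappa_1$, and $8r\tau\ge1$, which is equivalent to $\kappa=\kappa'$. Then $s^\star$ is the larger of the last two entries, namely $2r(2\tau+1)/(\tau+2r+1)$ and $r(2\tau+1)/(4r+1)$. These are equal at $\tau=6r+1$, which gives the third case.
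\end{proof}

\end{document}
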